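# Rigidity of No-Regret Methods for Finite-Dimensional Pseudomonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a variational inequality in $\mathbb R^n$ with a continuous pseudomonotone mapping $F$. We prove that every bounded sequence with vanishing average regret, however it is generated, spends asymptotically all of its weighted time near a set on which the tangential part of $F$ is a positive multiple of a skew-symmetric field centered at a solution. The proof rests on a theorem about finite families of points, which holds in any Hilbert space and needs no continuity. For solvable Lipschitz problems in $\mathbb R^n$, we deduce an ergodic theorem for the extragradient method with non-summable diminishing stepsizes and any smooth strongly convex Bregman kernel. The averaging weights solve a linear program with one parameter, which must be sufficiently large.

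**Mathematics Subject Classification (2020).** 47H05, 47J20, 49J40, 65K15, 91A26.

**Key Words.** Variational inequality, pseudomonotonicity, extragradient method, no-regret method, skew-symmetry, ergodic theorem.

## 1 Introduction

The extragradient method (EGM) of Korpelevich [1] converges for solvable Lipschitz pseudomonotone variational inequalities (VIs) in $\mathbb R^n$ if its stepsize is fixed below the reciprocal of the Lipschitz constant. See [2, Section 12.1], and [3] for Hilbert spaces under a weak continuity assumption. To dispense with this constant, Khanh [4] used positive stepsizes with

$$\sum_{k=0}^\infty\alpha_k=+\infty,\qquad \lim_{k\to\infty}\alpha_k=0. \tag{1}$$

He proved convergence for strongly pseudomonotone problems. He also showed that, for $F(u)=(-u_2,u_1)$ and $\alpha_k=1/(k+1)$, the iterates cluster on a whole circle around the solution [4, Example 4.3]. This example raises two questions. Can a pseudomonotone field obstruct convergence in any way other than by being skew-symmetric? Can a solution be recovered from a run that does not converge?

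These questions are not confined to the EGM. For a continuous $F$ on a compact convex set $K$, the projection method, mirror descent and multiplicative weights with the stepsizes (1) all have the *no-regret* property

$$\limsup_{N\to\infty}\frac1{s_N}\sum_{k=0}^N\alpha_k\langle F(u^k),u^k-z\rangle\le0\quad\forall z\in K,\qquad s_N=\sum_{k=0}^N\alpha_k \tag{2}$$

(see the analysis in [5]). Every weak limit $\mu$ of the weighted empirical distributions of such a sequence satisfies

$$\int\langle F(x),z-x\rangle\,d\mu(x)\ge0\quad\forall z\in K. \tag{3}$$

This is the basic case of the expected VIs of [6], and the exact case of the accuracy certificates of [7].

For monotone $F$, both questions are answered by integrating the monotonicity inequality against $\mu$. The inequality becomes an equality on the support of $\mu$, and the mean of $\mu$ is a solution. This is the mechanism behind the ergodic theorems of Bruck [8] and Nemirovski [9]. Pseudomonotonicity is only an implication between signs, so it cannot be integrated, and the mean of $\mu$ need not be a solution. Convergence theorems with diminishing stepsizes therefore commonly add assumptions that exclude rotations [4, 10].

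This paper answers the first question for all no-regret methods at once. Let $F$ be continuous and pseudomonotone on a closed convex set $K\subset\mathbb R^n$. Let $S$ be the compact support of a measure satisfying (3), and let $P_E$ be the orthogonal projection onto $E=\operatorname{span}(S-S)$. We prove that

$$P_EF(x)=\omega(x)\,B(x-c)\quad\forall x\in S, \tag{4}$$

where $\omega>0$, the linear map $B:E\to E$ is skew-symmetric, and $c\in\operatorname{conv}S$ is a solution. Under a connectivity condition on $S$, which cannot be omitted, the mean of $\mu$ reweighted by $\omega$ is a solution. This leads to a positive answer to the second question for Khanh's method and its smooth Bregman versions, for solvable Lipschitz problems in $\mathbb R^n$.

The closest structural results known to us need stronger hypotheses. Dafermos and Slemrod [11] showed that a contraction semigroup acts on a limit set by isometries; here no contraction property is available. Bianchi, Hadjisavvas and Schaible [12] obtained a representation by positive multiples of skew-symmetric affine maps when both $F$ and $-F$ are pseudomonotone on the whole space. In (4) nothing is assumed about $-F$, and $S$ may be finite. Without generalized monotonicity, limit sets can be unrelated to solutions [13].

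Our proof replaces summation of inequalities by propagation of signs along a tree of nested averages. A suitable tree is found by a wall-crossing argument. That argument is adapted from tropical geometry, where it expresses the balancing of the space of trees [14]; we prove the version that we need.

Section 2 collects notation and elementary facts. Section 3 treats finite families of points. Section 4 derives (4) and the ergodic theorem. Section 5 examines the assumptions and gives an application to replicator dynamics.

## 2 Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:K\to H$. Put

$$a(x,y)=\langle F(x),y-x\rangle\qquad(x,y\in K).$$

This function is affine in $y$, and $a(x,x)=0$. The problem $\mathrm{VI}(K,F)$ asks for $c\in K$ with $a(c,z)\ge0$ for all $z\in K$. Its solution set is denoted by $\mathrm{Sol}(K,F)$.

Except in Example 5.3, $F$ is assumed to be **pseudomonotone** [15], that is,

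$$a(x,y)\ge0\implies a(y,x)\le0\qquad\forall x,y\in K. \tag{5}$$

By contraposition,

$$a(x,y)>0\implies a(y,x)<0. \tag{6}$$

Multiplying $F$ by a positive function, continuous or not, preserves (5).

Inequalities between vectors are componentwise, $e_i$ is the $i$-th unit vector, and $\mathbf 1=(1,\dots,1)$. We recall three known results.

**Proposition 2.1**

(a) (See [2].) If $H=\mathbb R^n$ and $F$ is continuous, then $c\in K$ is a solution if and only if $a(z,c)\le0$ for all $z\in K$. Hence $\mathrm{Sol}(K,F)$ is closed and convex. It is nonempty if $K$ is compact.

(b) (Tucker [16].) For every real matrix $M$ there are $y\ge0$ and $\eta\ge0$ with $My\le0$, $M^T\eta\ge0$, $y+M^T\eta>0$ and $\eta-My>0$.

(c) (Knaster–Kuratowski–Mazurkiewicz [17].) Let $C_1,\dots,C_m$ be closed subsets of the standard simplex of $\mathbb R^m$. If each point $\lambda$ of the simplex lies in some $C_i$ with $\lambda_i>0$, then $\bigcap_iC_i\neq\emptyset$.

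The *matrix of a family* $x_1,\dots,x_m\in K$, in which repetitions are allowed, is $A=(a_{ij})$ with $a_{ij}=a(x_i,x_j)$. For $0\ne\lambda\ge0$, write $[\lambda]=\sum_j\lambda_jx_j/\sum_j\lambda_j$. Then

$$a(x_i,[\lambda])\ \text{ has the same sign as }\ (A\lambda)_i. \tag{7}$$

The next lemma is elementary; for the argument in (b) and (c), compare [18].

**Lemma 2.2**

(a) If $p,q\in K$, $q'=q+\theta(p-q)$ with $0\le\theta<1$, and $a(q',p)<0$, then $a(q,p)<0$.

(b) If $\lambda>0$ and $A\lambda\ge0$, then $A\lambda=0$.

(c) There is $0\ne\nu\ge0$ with $A\nu\le0$.

**Proof.** (a) We may assume $\theta>0$. Then $a(q',q)=-\frac{\theta}{1-\theta}a(q',p)>0$, so $\theta a(q,p)=a(q,q')<0$ by (6).

(b) By (5) and (7), the numbers $a([\lambda],x_i)$ are nonpositive. Their sum with weights $\lambda_i$ is zero, so they all vanish. Applying (5) again gives $A\lambda\le0$.

(c) By (b), applied to subfamilies, the sets $\{\lambda:(A\lambda)_i\le0\}$ satisfy the hypothesis of Proposition 2.1(c). $\Box$

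**Definition 2.3** A set $S\subset K$ is **skew** if there is a function $\omega:S\to(0,\infty)$, called a **multiplier**, such that

$$\frac{a(x,y)}{\omega(x)}=-\frac{a(y,x)}{\omega(y)}\qquad\forall x,y\in S. \tag{8}$$

Two points $x,y$ of a skew set are *adjacent* if $a(x,y)\ne0$. The connected components of the resulting graph are the *classes* of $S$. The set is **linked** if it has only one class.

On each class, (8) determines $\omega$ up to a constant factor.

## 3 A Rigidity Theorem for Finite Families

No continuity of $F$ is assumed in this section.

**Theorem 3.1** Let $F$ be pseudomonotone on $K$, and let $x_1,\dots,x_m\in K$ be distinct points with matrix $A$. The following are equivalent.

(a) There is $\mu>0$ with $A^T\mu\ge0$.

(b) There is $\nu>0$ with $A\nu\ge0$.

(c) The set $\{x_1,\dots,x_m\}$ is skew, and $A\nu=0$ for some $\nu>0$.

**Theorem 3.2** In the setting of Theorem 3.1, let $\mu>0$ satisfy $\sum_i\mu_ia(x_i,z)\ge0$ for all $z\in K$, so that $\{x_1,\dots,x_m\}$ is skew. Let $\omega$ be a multiplier. If the set is linked, then

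$$c=\frac{\sum_i\mu_i\omega(x_i)x_i}{\sum_i\mu_i\omega(x_i)}$$

satisfies $a(z,c)\le0$ for all $z\in K$.

We first prove four lemmas, in which the points may be repeated.

A collection $\mathcal L$ of nonempty subsets of $\{1,\dots,m\}$ is *laminar* if any two members are nested or disjoint. Adding all singletons and the full set preserves this property; we call this *completing* $\mathcal L$. In a completed collection, each member that is not a singleton is partitioned by its *children*, the maximal members properly contained in it.

For a vector $\lambda$, let $\lambda_I$ be obtained by setting the coordinates outside $I$ to zero. Put

$$w_I(\lambda)=(A\lambda_I)_I.$$

This vector vanishes when $I$ is a singleton.

**Lemma 3.3** If $\lambda>0$, $\mathcal L$ is laminar and $t_I\ge0$ for $I\in\mathcal L$, then the vector

$$A\lambda+\sum_{I\in\mathcal L}t_Iw_I(\lambda) \tag{9}$$

has a nonpositive coordinate.

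**Proof.** Suppose that all coordinates are positive. Complete $\mathcal L$, giving the new members the coefficient zero. For $I\in\mathcal L$, put

$$p_I=[\lambda_I],\qquad q_I=\Big[\lambda+\sum_{J\in\mathcal L,\ J\supset I}t_J\lambda_J\Big],$$

where the sum includes $J=I$. We show by induction on $|I|$ that $a(q_I,p_I)<0$.

If $I=\{i\}$, then $a(x_i,q_I)$ has the sign of the $i$-th coordinate of (9), and (6) applies. Otherwise, let $J$ be a child of $I$. We have $q_J=q_I+\theta(p_J-q_I)$ for some $\theta\in[0,1)$. The induction hypothesis and Lemma 2.2(a) give $a(q_I,p_J)<0$. Since $p_I$ is a convex combination of these points $p_J$, we obtain $a(q_I,p_I)<0$.

For the full set, however, $q_I=p_I=[\lambda]$. This is a contradiction. $\Box$

In the next two lemmas, fix $\lambda>0$ with $A\lambda=0$, and abbreviate $w_I(\lambda)$ to $w_I$. To each laminar collection, including the empty one, associate the polyhedral cone

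$$C(\mathcal L)=\Big\{Ay+\sum_{I\in\mathcal L}t_Iw_I:\ y\in\mathbb R^m,\ t_I\ge0\Big\}.$$

Completing $\mathcal L$ does not change this cone. Let $\Lambda$ be the linear span of all these cones.

**Lemma 3.4** If one of the cones $C(\mathcal L)$ spans $\Lambda$, then their union is $\Lambda$.

**Proof.** Call $J$ *compatible* with $\mathcal L$ if $\mathcal L\cup\{J\}$ is laminar. We begin with a local claim.

*If $\eta\perp C(\mathcal L)$ and $\langle\eta,w_J\rangle\ne0$ for some compatible $J$, then there are compatible sets $J_+,J_-$ with $\langle\eta,w_{J_+}\rangle>0>\langle\eta,w_{J_-}\rangle$.*

To prove it, complete $\mathcal L$. Let $I$ be its smallest member containing $J$, and let $I_1,\dots,I_l$ be the children of $I$. Then $J$ is a union of children. The set function

$$Q(X)=\langle\eta,w_X\rangle=\sum_{i,j\in X}\eta_ia_{ij}\lambda_j$$

vanishes on each child. Hence, for every union $X$ of children,

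$$Q(X)=\sum_{r<s,\ I_r\cup I_s\subset X}Q(I_r\cup I_s).$$

Since $Q(I)=0$ and $Q(J)\ne0$, the numbers $Q(I_r\cup I_s)$ sum to zero and are not all zero. Each $I_r\cup I_s$ is compatible with $\mathcal L$, so the claim follows.

Now work in $\Lambda$. Let $U$ be the union of those cones that span $\Lambda$. It is closed and has nonempty interior. Suppose that $U\ne\Lambda$. Since there are finitely many cones, we can choose $p\in\operatorname{int}U$ and $q\in\Lambda\setminus U$ so that the segment from $p$ to $q$ meets no cone $C(\mathcal L)$ of codimension at least two. Let $b$ be the point of this segment in $U$ that is closest to $q$.

The point $b$ lies on the boundary of a cone $C(\mathcal L')$ that spans $\Lambda$. Choose $0\ne\eta\in\Lambda$ that is nonnegative on this cone and orthogonal to $b$. Write

$$b=Ay+\sum_{I\in\mathcal L}t_Iw_I,\qquad \mathcal L\subset\mathcal L',\quad t_I>0.$$

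Then $\eta\perp C(\mathcal L)$, and $b$ is in the relative interior of $C(\mathcal L)$. By the choice of the segment, $C(\mathcal L)$ spans the hyperplane $\Lambda\cap\eta^\perp$.

Some $J\in\mathcal L'$ satisfies $\langle\eta,w_J\rangle\ne0$, so the claim provides $J_+$ and $J_-$. Each of the cones $C(\mathcal L\cup\{J_\pm\})$ spans $\Lambda$, and together they cover a neighborhood of $b$. This contradicts the choice of $b$. $\Box$

**Lemma 3.5** No cone $C(\mathcal L)$ spans $\mathbb R^m$.

**Proof.** Otherwise Lemma 3.4 gives $\mathbf 1=Ay+\sum_{I\in\mathcal L'}t_Iw_I$, with $\mathcal L'$ laminar and $t_I\ge0$. For small $\varepsilon>0$ we have $\lambda+\varepsilon y>0$ and

$$A(\lambda+\varepsilon y)+\sum_{I\in\mathcal L'}\varepsilon t_Iw_I(\lambda+\varepsilon y)=\varepsilon\mathbf 1+O(\varepsilon^2)>0.$$

This contradicts Lemma 3.3. $\Box$

**Lemma 3.6** If $\mu>0$ and $A^T\mu\ge0$, then $A^T\mu=0$.

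**Proof.** Take a counterexample with $m$ minimal, and let $(A^T\mu)_{j_0}>0$. Choose $\nu$ as in Lemma 2.2(c), and let $T$ be its support. From $0\le\mu^TA\nu\le0$ we get $A\nu=0$ and $j_0\notin T$.

We claim that no $y\ge0$ satisfies $(Ay)_i>0$ for all $i\in T$. Suppose that such a $y$ exists. If $j\notin T$ and $a_{jk}=0$ for all $k\in T$, then $a_{kj}\le0$ for these $k$, so we may set $y_j=0$.

For every other $j\notin T$, the equality $(A\nu)_j=0$ provides $k=k(j)\in T$ with $a_{jk}>0$. Put $r^j=\delta(e_j+Me_k)$. Choose first $\delta>0$ small and then $M>0$ large, so that for all these $j$,

$$(A(y+r^j))_k=(Ay)_k+\delta a_{kj}>0,\qquad (A(y+r^j))_j=(Ay)_j+\delta Ma_{jk}>0.$$

Let $q=[\nu+\varepsilon y]$, where $\varepsilon>0$. By (6) and (7), $a(q,x_i)<0$ for $i\in T$. Put $\gamma=\max_{i\in T}|a(q,x_i)|$.

In the same way, $q'=[\nu+\varepsilon y+\varepsilon r^j]$ satisfies $a(q',x_j)<0$ and $a(q',x_k)<0$. Hence $a(q',[r^j])<0$, and Lemma 2.2(a) gives $a(q,[r^j])<0$. It follows that $a(q,x_j)<M\gamma$. Therefore

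$$0=\sum_i(\nu_i+\varepsilon y_i)\,a(q,x_i)\le\gamma\Big(-\min_{i\in T}\nu_i+\varepsilon M\sum_jy_j\Big).$$

The right side is negative for small $\varepsilon$, which proves the claim.

Apply Proposition 2.1(b) to the rows of $-A$ indexed by $T$. By the claim, we obtain $0\ne\eta\ge0$, supported in $T$, with $A^T\eta\le0$. Let $t$ be the largest number for which $\mu'=\mu-t\eta\ge0$. Then $A^T\mu'\ge A^T\mu$, and the support of $\mu'$ is a proper subset of the indices that contains $j_0$. The corresponding subfamily is a smaller counterexample. $\Box$

Both theorems use the following construction. Suppose that $m\ge2$, that $A\nu=0$ with $\nu>0$, and that $A$ is *irreducible*: there is no proper nonempty index set $T$ with $a_{ij}=0$ for all $i\in T$, $j\notin T$. The word *generic* will mean outside the zero set of a nonzero polynomial.

Call a list $\sigma=(i_1,\dots,i_l)$ of distinct indices *admissible* if, for each $r\ge2$, there is $s<r$ with $a_{i_ri_s}\ne0$. By irreducibility, every admissible list extends to an admissible ordering of all indices. The same tail can be used for any two lists with the same underlying set.

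For $u\in\mathbb R^m$, consider the following equations in a vector $\eta$ supported on the list:

$$\langle\eta,w_{\{i_1,\dots,i_r\}}(u)\rangle=0\qquad(r=1,\dots,l). \tag{10}$$

The first equation is trivial. Subtracting consecutive equations shows that, for generic $u$, (10) is equivalent to

$$\eta_{i_r}=-u_{i_r}\,\frac{\sum_{s<r}\eta_{i_s}a_{i_si_r}}{\sum_{s<r}a_{i_ri_s}u_{i_s}}\qquad(r=2,\dots,l). \tag{11}$$

Thus the solutions form a line. Let $\eta^\sigma(u)$ be the solution with $\eta_{i_1}=1$, and put $\xi^\sigma(u)=A^T\eta^\sigma(u)$. These are rational functions of $u$.

By (11), substituting $u_{i_l}=0$ has the effect of deleting the last entry of $\sigma$. Repeating this substitution reduces $\xi^\sigma$ to row $i_1$ of $A$, which is nonzero. Hence $\xi^\sigma(u)\ne0$ for generic $u$.

Now take the *doubled family* $x_1,\dots,x_m,x_1,\dots,x_m$, with matrix and weights

$$\hat A=\begin{pmatrix}A&A\\A&A\end{pmatrix},\qquad\lambda=(u,\nu-u),\qquad0<u<\nu.$$

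Then $\hat A\lambda=0$. For admissible orderings $\tau,\sigma$ of all indices, let $\mathcal L_{\tau\sigma}$ consist of the initial segments of $\tau$ in the first copy and those of $\sigma$ in the second. This collection is laminar, and for generic $u$,

$$C(\mathcal L_{\tau\sigma})^\perp=\big\{(s\,\eta^\tau(u),\,s'\eta^\sigma(\nu-u)):\ s\,\xi^\tau(u)+s'\xi^\sigma(\nu-u)=0\big\}. \tag{12}$$

**Proof of Theorem 3.1.** If (c) holds, then $\mu_i=\nu_i/\omega(x_i)$ satisfies $A^T\mu=0$. This gives (a).

Assume (a). Proposition 2.1(b) provides $\nu,\eta\ge0$ with $A\nu\le0$, $A^T\eta\ge0$ and $\nu+A^T\eta>0$. Lemma 3.6, applied to $\mu+\eta$, gives $A^T\mu=A^T\eta=0$. Hence $\nu>0$, and $\mu^TA\nu=0$ forces $A\nu=0$. This gives (b).

Assume (b). By Lemma 2.2(b), $A\nu=0$. We prove that the set is skew by induction on $m$, the case $m=1$ being trivial.

*Step 1: reduction to irreducible matrices.* Suppose that $A_{TR}=0$ for a partition of the indices into nonempty sets $T,R$. By (5), $A_{RT}\le0$, so $A_{RR}\nu_R=-A_{RT}\nu_T\ge0$. Lemma 2.2(b) shows that this vector vanishes, and hence $A_{RT}=0$. The induction hypothesis applies to both diagonal blocks. We may therefore assume that $A$ is irreducible.

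*Step 2: normalization.* Join $i$ and $j$ when $a_{ij}a_{ji}<0$, and choose a spanning tree in each component of this graph. After dividing the vectors $F(x_i)$ by suitable positive numbers, we have $a_{ij}+a_{ji}=0$ on all tree edges. This preserves pseudomonotonicity, irreducibility and $A\nu=0$. It now suffices to prove that $A$ is skew-symmetric.

*Step 3: if two admissible lists $\sigma,\tau$ have the same underlying set, then $\xi^\sigma(u)$ and $\xi^\tau(u)$ are linearly dependent for generic $u$.*

First let both lists contain all indices. By Lemma 3.5 for the doubled family, the space (12) is nonzero. Since $\xi^\sigma(\nu-u)\ne0$, the vector $\xi^\tau(u)$ is a multiple of $\xi^\sigma(\nu-u)$. Taking $\tau=\sigma$ shows the same for $\xi^\sigma(u)$. Thus the $2\times2$ minors of the pair vanish for generic $0<u<\nu$, and hence vanish as rational functions.

For shorter lists, append a common tail and then set its variables to zero, starting with the last.

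*Step 4: $a_{ij}+a_{ji}=0$ whenever $i,j$ belong to the same tree.*

Otherwise choose a pair with $\delta=a_{ij}+a_{ji}\ne0$ at minimal tree distance. The path $P$ from $i$ to $j$ has at least three vertices, and $a_{kl}+a_{lk}=0$ for every other pair of its vertices. Let $\sigma$ list $P$ from $i$ to $j$, and let $\tau$ be the reverse list. Both are admissible.

Take $u$ generic among the vectors supported on $P$. Then $u^TAu=\delta u_iu_j$, while the quadratic form of $A$ vanishes on each proper initial segment of either list. So the solution lines of (10) for $\sigma$ and $\tau$ are spanned, respectively, by

$$\eta'=u-\frac{\delta u_iu_j}{(Au)_j}\,e_j,\qquad \eta''=u-\frac{\delta u_iu_j}{(Au)_i}\,e_i.$$

Put $v=u-u_ie_i-u_je_j$, $p=(Av)_i$ and $q=(Av)_j$. The numbers $p,q$ are nonzero, because both endpoints of $P$ have a neighbor in its interior. In the basis $e_i,v,e_j$, the bilinear form defined by $A$ has the matrix

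$$\begin{pmatrix}0&p&a_{ij}\\-p&0&-q\\a_{ji}&q&0\end{pmatrix},$$

whose determinant is $-pq\delta\ne0$. Hence $A^T$ is injective on $\operatorname{span}\{e_i,v,e_j\}$.

The vectors $\eta',\eta''$ lie in this span. They are distinct and both have $v$-coefficient one, so they are independent. Then $A^T\eta'$ and $A^T\eta''$ are independent, contrary to Step 3.

*Step 5: conclusion.* If $i,j$ belong to different trees, then $a_{ij}\le0$ and $a_{ji}\le0$ by (6). Thus $a_{ij}+a_{ji}\le0$ for all $i,j$. Since

$$\sum_{i,j}\nu_i\nu_j(a_{ij}+a_{ji})=2\nu^TA\nu=0,$$

the matrix $A$ is skew-symmetric. $\Box$

**Proof of Theorem 3.2.** For $m=1$ the assertion follows from (5). Let $m\ge2$. Divide $F(x_i)$ by $\omega(x_i)$, and put $\nu_i=\mu_i\omega(x_i)$. Now $A$ is skew-symmetric and irreducible, $c=[\nu]$, and $\sum_i\nu_ia(x_i,z)\ge0$ for all $z\in K$. Lemma 3.6 gives $A\nu=0$.

Pass to the doubled family, denoted by $x_1,\dots,x_{2m}$, with generic $u$. By skew-symmetry, $u$ itself solves (10). Also $A^T(\nu-u)=-A^Tu\ne0$. Hence (12) is the line spanned by $\lambda=(u,\nu-u)$.

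Again by skew-symmetry, every cone $C(\mathcal L)$ is orthogonal to $\lambda$. Lemma 3.4 therefore shows that these cones cover the hyperplane $\lambda^\perp$.

Suppose that $a(z,c)>0$ for some $z\in K$. Put $f_i=a(x_i,z)$ for $i\le2m$, so that $\langle\lambda,f\rangle\ge0$. Some $a(z,x_i)$ is positive, and for this $i$ we have $f_i<0$. Consequently $f_k>0$ for some $k$. Fix $\theta>0$ so small that

$$\sum_{i=1}^{2m}\lambda_ia(z,x_i)+\theta\lambda_ka(z,x_k)>0. \tag{13}$$

Put $\kappa=\langle\lambda,f+\theta f_ke_k\rangle/\langle\lambda,\mathbf 1\rangle>0$. Since the cones cover $\lambda^\perp$, there are a vector $y$, a laminar collection $\mathcal L$ without singletons, and numbers $t_I\ge0$ such that

$$f+\theta f_ke_k+\hat Ay+\sum_{I\in\mathcal L}t_Iw_I(\lambda)=\kappa\mathbf 1.$$

Adjoin $z$ as point number $2m+1$, and use the weights $(\lambda+\varepsilon y,\varepsilon)$. Add the new index to every member of $\mathcal L$ that contains $k$, and replace all coefficients $t_I$ by $\varepsilon t_I$. Finally, add the set $\{k,2m+1\}$ with coefficient $\theta$. The resulting collection is laminar.

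For these data, the first $2m$ coordinates of (9) equal $\varepsilon\kappa+O(\varepsilon^2)$. The last coordinate equals the left side of (13) plus $O(\varepsilon)$. All are positive for small $\varepsilon>0$, contrary to Lemma 3.3. $\Box$

## 4 No-Regret Methods and an Ergodic Extragradient Method

In this section $H=\mathbb R^n$ and $F$ is continuous. An **expected solution** is a Borel probability measure with compact support in $K$ that satisfies (3).

**Theorem 4.1** Let $F$ be continuous and pseudomonotone on the closed convex set $K\subset\mathbb R^n$. Let $\mu$ be an expected solution with support $S$, and put $E=\operatorname{span}(S-S)$.

(a) The set $S$ is skew.

(b) There is $c\in\mathrm{Sol}(K,F)\cap\operatorname{conv}S$. For every multiplier $\omega$, there is a skew-symmetric linear map $B:E\to E$ for which (4) holds.

(c) If $S$ is linked, then every multiplier $\omega$ is continuous and

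$$\frac{\int x\,\omega(x)\,d\mu(x)}{\int\omega(x)\,d\mu(x)}\in\mathrm{Sol}(K,F).$$

**Proof.** Let $\Phi$ be a continuous map from $S$ to a Euclidean space. An affine function that is nonnegative on $\Phi(S)$ and vanishes at $\int\Phi\,d\mu$ must vanish on all of $\Phi(S)$. So $\int\Phi\,d\mu$ lies in the relative interior of $\operatorname{conv}\Phi(S)$.

Choose a finite $S_0\subset S$ such that $\operatorname{conv}\Phi(S_0)$ has the same affine hull and still contains this point in its relative interior. Then every finite $S'$ with $S_0\subset S'\subset S$ carries strictly positive probability weights under which $\Phi$ has mean $\int\Phi\,d\mu$.

(a) Take $\Phi(x)=(F(x),\langle F(x),x\rangle)$. The weights just obtained satisfy (3). By Theorem 3.1, every finite subset of $S$ is skew. In particular, the relation $a(x,y)\ne0$ is symmetric on $S$.

Choose a base point in each component of its graph, set $\omega=1$ there, and extend $\omega$ along paths by (8). Any finitely many paths lie in one finite skew set. Hence $\omega$ is well defined, positive, and satisfies (8).

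(b) Fix $\varepsilon>0$. Let $y$ solve the VI on the compact convex set

$$K_\varepsilon=\{z\in K:\operatorname{dist}(z,\operatorname{conv}S)\le\varepsilon\}.$$

By (3), some $x\in S$ satisfies $a(x,y)\ge0$, and so $a(y,x)\le0$. For $z\in K$ and small $\theta>0$, the point $x+\theta(z-x)$ lies in $K_\varepsilon$. Thus

$$0\le(1-\theta)a(y,x)+\theta a(y,z)\le\theta a(y,z).$$

Hence $y\in\mathrm{Sol}(K,F)$. Letting $\varepsilon\to0$ along a subsequence, we obtain a solution $c\in\operatorname{conv}S$.

The continuous function $a(\cdot,c)$ is nonpositive and has a nonnegative integral, so it vanishes on $S$. Put $G(x)=P_EF(x)/\omega(x)$. Then (8) becomes

$$\langle G(x),y-c\rangle=-\langle G(y),x-c\rangle\qquad\forall x,y\in S.$$

The vectors $y-c$ span $E$. Therefore $\sum_it_i(x_i-c)=0$, with $x_i\in S$, implies $\sum_it_iG(x_i)=0$. So $B(x-c)=G(x)$ defines a linear map on $E$, and this map is skew-symmetric.

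(c) The case of a single point is trivial. If $x$ has an adjacent point $y$, then

$$\omega(x')=-\omega(y)\,\frac{a(x',y)}{a(y,x')}\qquad\text{for all }x'\in S\text{ near }x. \tag{14}$$

Hence $\omega$ is continuous. Append $\omega(x)$ and $\omega(x)x$ to the map $\Phi$ used in (a). Enlarge $S_0$ to a finite linked set $S'$ by adding connecting paths. Theorem 3.2 for $S'$ and Proposition 2.1(a) give the assertion. $\Box$

A **no-regret sequence** is a bounded sequence $\{u^k\}\subset K$ that satisfies (2) for positive numbers $\alpha_k$ with $s_N\to\infty$. Its *limit measures* are the weak cluster points of

$$\mu_N=\frac1{s_N}\sum_{k=0}^N\alpha_k\delta_{u^k}.$$

Let $\Omega$ be the closure of the union of their supports. By weak compactness, $\mu_N(U)\to1$ for every neighborhood $U$ of $\Omega$.

**Corollary 4.2** Let $F$ be continuous and pseudomonotone on $K\subset\mathbb R^n$. For every no-regret sequence, assertions (a) and (b) of Theorem 4.1 hold with $S=\Omega$. If $K$ is compact, they hold for a single set $S$ that contains the sets $\Omega$ of all no-regret sequences.

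**Proof.** By (2), each limit measure is an expected solution. Choose a sequence $\mu^1,\mu^2,\dots$ that is weakly dense among the limit measures. Then $\sum_j2^{-j}\mu^j$ is an expected solution with support $\Omega$. If $K$ is compact, use instead a sequence that is dense among all expected solutions. $\Box$

We now turn to the recovery of a solution. Let $h$ be differentiable on a neighborhood of $K$ and strongly convex on $K$ with modulus one. Assume that $\nabla h$ is Lipschitz on $K$ with constant $\beta$. Put

$$D(z,u)=h(z)-h(u)-\langle\nabla h(u),z-u\rangle,\qquad \Pi_u(\xi)=\operatorname*{argmin}_{z\in K}\{\langle\xi,z\rangle+D(z,u)\}.$$

Step 1 below is the mirror-prox iteration of [9]. For $h=\frac12\|\cdot\|^2$ it is the iteration of [4]. Step 2 is new.

**Algorithm 4.3**

**Data:** A point $u^0\in K$, positive stepsizes satisfying (1), and a number $R\ge1$.

**Step 0:** Set $N=0$.

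**Step 1:** Compute
$$\bar u^N=\Pi_{u^N}(\alpha_NF(u^N)),\qquad u^{N+1}=\Pi_{u^N}(\alpha_NF(\bar u^N)).$$

**Step 2:** Find $\rho^N\in[1,R]^{N+1}$ minimizing

$$V_N(\rho)=\frac1{s_N^2}\sum_{k,l=0}^N\alpha_k\alpha_l\,\big|\rho_l\,a(u^k,u^l)+\rho_k\,a(u^l,u^k)\big|,$$

and put

$$z^N=\frac{\sum_{k=0}^N\alpha_k\rho^N_ku^k}{\sum_{k=0}^N\alpha_k\rho^N_k}.$$

**Step 3:** Increase $N$ by one and return to Step 1.

Step 2 is a linear program. It uses no new values of $F$, does not involve $h$, and does not affect the iterates.

**Theorem 4.4** Let $F$ be Lipschitz continuous and pseudomonotone on $K\subset\mathbb R^n$, let $\mathrm{Sol}(K,F)\ne\emptyset$, and let $h$ be as above. There is $R_0$, depending on $F$ and the sequence $\{u^k\}$, such that for every $R\ge R_0$ Algorithm 4.3 satisfies

$$\lim_{N\to\infty}\operatorname{dist}(z^N,\mathrm{Sol}(K,F))=0.$$

**Proof.** The point $p=\Pi_u(\xi)$ satisfies

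$$\langle\xi,p-z\rangle\le\langle\nabla h(p)-\nabla h(u),z-p\rangle=D(z,u)-D(z,p)-D(p,u)\quad\forall z\in K. \tag{15}$$

Taking $z=u$ gives $\|p-u\|^2\le-\langle\xi,p-u\rangle$, and hence $\|p-u\|\le\|\xi\|$.

Apply (15) to $u^{k+1}$ with test point $z$, and to $\bar u^k$ with test point $u^{k+1}$. Adding the inequalities, we get

$$\begin{aligned}\alpha_k\langle F(\bar u^k),\bar u^k-z\rangle\le{}&D(z,u^k)-D(z,u^{k+1})+\alpha_k\langle F(\bar u^k)-F(u^k),\bar u^k-u^{k+1}\rangle\\&-\tfrac12\|\bar u^k-u^k\|^2-\tfrac12\|\bar u^k-u^{k+1}\|^2.\end{aligned}$$

For large $k$, the last three terms have a nonpositive sum, because $F$ is Lipschitz and $\alpha_k\to0$. So $D(c,u^k)$ is eventually nonincreasing for each solution $c$. The iterates are therefore bounded, and both $\bar u^k-u^k$ and $d^k=u^{k+1}-u^k$ are $O(\alpha_k)$. For each fixed $z\in K$ it follows that

$$-\alpha_ka(u^k,z)\le D(z,u^k)-D(z,u^{k+1})+O(\alpha_k^2). \tag{16}$$

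Since $\sum_{k\le N}\alpha_k^2=o(s_N)$, the sequence $\{u^k\}$ is a no-regret sequence.

If a solution $c$ is a cluster point, then $D(c,u^k)\to0$. In that case $u^k\to c$, and $z^N\to c$ for every $R$. We may thus assume that $\Omega$ contains no solution.

*Step 1: existence of adjacent points.* Fix $x\in\Omega$, and choose $z\in K$ with $a(x,z)<0$. By (15),

$$\beta\|d^k\|\,\|z-u^{k+1}\|\ge\alpha_k\langle F(\bar u^k),u^{k+1}-z\rangle.$$

Hence there are $\kappa>0$ and an open neighborhood $U$ of $x$ such that $\|d^k\|\ge\kappa\alpha_k$ whenever $u^k\in U$ and $k$ is large. For these $k$,

$$\langle F(\bar u^k),d^k\rangle\le-\|d^k\|^2/\alpha_k\le-\kappa\|d^k\|.$$

Shrinking $U$, we may also assume $\|F(\bar u^k)-F(x)\|\le\kappa/2$. Then $\langle F(x),d^k\rangle\le-\kappa^2\alpha_k/2$.

Let $\mu$ be any limit measure with $\mu(U)>0$. Choose a Lipschitz function $\psi\ge0$, supported in $U$, with $\int\psi\,d\mu>0$. Put $\ell=a(x,\cdot)$. For some constant $C$ and all large $k$,

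$$(\psi\ell)(u^{k+1})-(\psi\ell)(u^k)\le\alpha_k\Big(-\frac{\kappa^2}2\psi(u^k)+C|\ell(u^k)|+C\alpha_k\Big).$$

Summing, dividing by $s_N$ and passing to the limit gives $\int|\ell|\,d\mu>0$. Thus $x$ is adjacent to a point of $\operatorname{supp}\mu$.

In particular, every point of $\Omega$ has an adjacent point in $\Omega$. The same holds within the support of each limit measure.

*Step 2: choice of $R_0$.* By Corollary 4.2, $\Omega$ has a multiplier $\omega$. By Step 1 and (14), it is continuous. Normalize it so that $\min_\Omega\omega=1$, and put $R_0=\max_\Omega\omega$. Extend $\omega$ continuously to $K$ with values in $[1,R_0]$.

For $R\ge R_0$, the weights $\rho_k=\omega(u^k)$ are feasible. Their objective values tend to zero by (8), since all limit measures are supported in $\Omega$. Hence

$$V_N(\rho^N)\to0. \tag{17}$$

*Step 3: each class carries an expected solution.* Let $\mu$ be a limit measure with support $S$. By Step 1 and continuity, the classes of $S$ are relatively open. So they are finitely many disjoint compact sets $S_1,\dots,S_p$.

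Fix $r$. Choose a Lipschitz function $\psi$ with values in $[0,1]$ that equals one near $S_r$ and zero near the other classes. The difference $\psi(u^{k+1})-\psi(u^k)$ is $O(\alpha_k)$. It vanishes when $k$ is large and $u^k$ lies in a fixed small neighborhood of $S$. Along a subsequence defining $\mu$, we therefore have

$$\sum_{k\le N}|\psi(u^{k+1})-\psi(u^k)|=o(s_N).$$

Multiply (16) by $\psi(u^k)$, sum by parts, and divide by $s_N$. Since $D(z,u^k)$ is bounded, we obtain $\int_{S_r}a(x,z)\,d\mu(x)\ge0$ for every $z\in K$. Theorem 4.1(c) now gives

$$c_r=\frac{\int_{S_r}x\,\omega(x)\,d\mu(x)}{\int_{S_r}\omega(x)\,d\mu(x)}\in\mathrm{Sol}(K,F).$$

*Step 4: cluster points of the averages.* Let $z^N\to z$ along a subsequence. Passing to a further subsequence, assume that the measures

$$\frac1{s_N}\sum_{k\le N}\alpha_k\delta_{(u^k,\rho_k^N)}$$

converge weakly to a measure $\hat\mu$ on $K\times[1,R]$. Its first marginal is a limit measure $\mu$, and its support projects onto $\operatorname{supp}\mu$. By (17),

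$$\rho'a(x,x')+\rho\,a(x',x)=0\qquad\forall(x,\rho),(x',\rho')\in\operatorname{supp}\hat\mu.$$

Comparison with (8) gives $\rho/\omega(x)=\rho'/\omega(x')$ whenever $x,x'$ are adjacent. Hence $\rho/\omega(x)$ is constant over each class $S_r$.

It follows that $z=\int\rho x\,d\hat\mu/\int\rho\,d\hat\mu$ is a convex combination of the points $c_r$, and so is a solution. Since $\{z^N\}$ is bounded, the proof is complete. $\Box$

## 5 Further Analysis

Write $J(u_1,u_2)=(-u_2,u_1)$. In Khanh's example, (4) holds with $B=J$, $c=0$ and $\omega=1$. Our first example shows that the multiplier is needed in general.

**Example 5.1** Let $K$ be the closed unit disc and $F(u)=(2+u_1)Ju$. This mapping is Lipschitz and pseudomonotone, and $0$ is the only solution. Put masses $1/5,\,2/5,\,2/5$ at the points $(1,0)$ and $(-1/2,\pm\sqrt3/2)$.

The products of these masses with $\omega(u)=2+u_1$ are all equal. So the measure is an expected solution, and its reweighted mean is $0$. Its ordinary mean is $(-1/5,0)$, which is not a solution.

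The next example concerns the linkedness assumption in Theorems 3.2 and 4.1(c).

**Example 5.2** Let $K=[-1,1]^2$. For $|s|<1$, put

$$F_s(u)=\frac{J(u-(s,0))}{1-su_1}.$$

This mapping is Lipschitz and pseudomonotone, with unique solution $(s,0)$. For every $s$ we have $F_s(\pm1,0)=(0,\pm1)$. The uniform measure on $(\pm1,0)$ is thus an expected solution, and its two points are not adjacent. These data do not depend on $s$, so no rule based on them can locate the solution.

The third example shows that pseudomonotonicity cannot be weakened to quasimonotonicity, even if some point $c$ satisfies $a(\cdot,c)\le0$ on $K$.

**Example 5.3** Let $K$ be the standard simplex of $\mathbb R^4$, with center $c$, and put $d_j=e_j-c$. Let $A_j$ be the $j$-th row, written as a column vector, of

$$A=\begin{pmatrix}0&2&-1&-1\\-1&0&2&-1\\-1&-1&0&2\\2&-1&-1&0\end{pmatrix}.$$

Since $\langle A_j,d_j\rangle=0$, the skew-symmetric matrix $B_j=(A_jd_j^T-d_jA_j^T)/\|d_j\|^2$ satisfies $B_jd_j=A_j$. Choose Lipschitz functions $\psi_j\ge0$ with $\psi_j(e_j)=1$, supported in small disjoint neighborhoods of the vertices. Put

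$$F(x)=\sum_j\psi_j(x)B_j(x-c).$$

Then $a(x,c)=0$ on $K$, and $A$ is the matrix of the family of vertices.

The numbers $a(x,y)$ and $a(y,x)$ are never both positive. For points near the same vertex this follows from skew-symmetry. For points near different vertices it follows from the signs of $A$, and elsewhere $F$ vanishes. Thus $F$ is quasimonotone.

The columns of $A$ sum to zero, so the uniform measure on the vertices satisfies (3). But $a_{13}=a_{31}=-1$, so its support is not skew. Note that (5) does hold for every pair of vertices. Theorem 3.1 therefore depends on pseudomonotonicity between the given points, and it shows that these four values have no pseudomonotone extension to $K$.

Our last example applies Theorem 4.1 to a flow in a non-Euclidean geometry.

**Example 5.4** Let $K$ be the standard simplex of $\mathbb R^n$, and let $F$ be a Lipschitz pseudomonotone cost mapping. The replicator equation is

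$$\dot x_i=-x_i\,a(x,e_i).$$

Let $\mu$ be an invariant probability measure whose support $S$ lies in the relative interior of $K$. The time distribution of an interior periodic orbit is an example. Integrating the derivative of $\log x_i$ gives $\int a(x,e_i)\,d\mu(x)=0$. So $\mu$ is an expected solution, and (4) holds on $S$.

Suppose also that $S$ and $K$ have the same affine hull. Put $Tx=x-\langle\mathbf 1,x\rangle c$ and $M=T^TBT$. Then $M$ is skew-symmetric, and on $S$ the equation reads

$$\dot x_i=-\omega(x)\,x_i(Mx)_i.$$

Thus, on $S$, the replicator field is a positive multiple of that of a symmetric zero-sum matrix game.

The results have three limitations. Corollary 4.2 describes the set near which the iterates spend their weighted time, and this set may be smaller than the full cluster set. Theorem 4.4 gives neither a rate nor an a priori value of $R_0$. Finally, the passage from finite families to general measures uses finite dimension, and we do not know whether Theorem 4.1 holds in every Hilbert space.
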